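# A conditional statistical–computational gap in Lagrangian data assimilation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of Bayesian inference for the initial condition of the two-dimensional Navier–Stokes equations on a torus, given noisy positions of passive tracers. For every viscosity we construct a smooth time-periodic force, as small as desired, under which all solutions converge exponentially to one periodic flow. The prior is a fixed Gaussian measure, there is no model error, and the data are generated from the prior and the model. After a spin-up period, tracers are released at exactly known, uniformly random points of a fixed space-time box. They are observed with fixed noise every $n$ periods. The numbers of tracers and of observation times are polynomial in $n$, with at least $n^4$ tracers.

Given $\epsilon>0$, we show that a sufficiently long but fixed spin-up has the following consequences as $n\to\infty$. The posterior lies within mean square distance $\epsilon$ of the true initial condition. Outside a set of prior probability $\epsilon$, tracer positions can be computed at polynomial cost from the velocity at the start of the release. Yet, if the learning with errors problem is hard for polynomial-size circuits, every estimator of polynomial cost has mean square error at least the prior variance minus $\epsilon$. Under that assumption, no efficient method can approximate the posterior mean or sample the posterior.

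## 1. Introduction

Data assimilation draws on observations, a model and a finite amount of computation. Bayes' theorem says how to combine the first two and takes no account of the third. Let $u_0$ be the initial condition of the two-dimensional Navier–Stokes equations, $\mu_0$ a Gaussian prior, and $y$ a noisy observation of $\mathcal G(u_0)$. Cotter, Dashti, Robinson and Stuart [12] showed that

$$\frac{d\mu^y}{d\mu_0}(u)\propto\exp\Big(-\frac1{2\sigma^2}|y-\mathcal G(u)|^2\Big)\tag{1.1}$$

defines a probability measure on function space which depends continuously on $y$. They proposed this measure as the ideal solution by which filters and variational methods should be judged, and suggested that it might eventually be computed directly.

When an assimilation method fails, one usually blames the method or a lack of information in the data. We exhibit a Lagrangian problem in which neither is to blame. Let $n$ be the time between observations, in periods of the force. We ask three questions: (a) can the forward problem be solved at a cost polynomial in $n$? (b) does the posterior locate $u_0$? (c) can any algorithm of polynomial cost locate $u_0$?

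Theorem 3.3 answers (a) positively, with the velocity at the start of the tracer release as input. Theorem 3.5 answers (b) positively: for any $\epsilon>0$, a long enough fixed spin-up and polynomially many tracers give

$$\limsup_{n\to\infty}\ \mathbb E\int\|u-u_0\|^2\,\mu^y(du)\le\epsilon.\tag{1.2}$$

Theorem 3.9 answers (c) negatively, under the learning with errors (LWE) assumption of lattice cryptography. If $\mathcal C$ is the prior covariance, every estimator $\hat u_n$ of polynomial cost satisfies

$$\liminf_{n\to\infty}\ \mathbb E\|\hat u_n(y)-u_0\|^2\ge\operatorname{tr}\mathcal C-\epsilon.\tag{1.3}$$

The prior mean, which ignores the data, has error $\operatorname{tr}\mathcal C$. The bound covers every polynomial-cost implementation of MCMC, 4DVAR or an ensemble filter. It also covers learned methods with unlimited offline training.

The mechanism is as follows. The force stirs a region of the fluid so that its period map is a quotient of a linear hyperbolic map of an auxiliary torus. A decaying perturbation of the flow displaces each tracer by a smooth function of its release point. Stirring multiplies this displacement by an exponentially large number and reduces it modulo one. The result determines the perturbation. But an LWE instance can be written into the low-order digits of the release points, almost without changing their distribution.

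The force is specially constructed, although it is fixed and encodes no computation. Release points are known exactly, as in [12], but tracers are released during a time interval rather than at the initial instant. We prove nothing about generic forces, Eulerian data, model error or bounded observation gaps.

### 1.1. Literature in Bayesian inverse problems

Spectral gaps for function-space MCMC which are independent of the discretization are established in [16]. They need not be uniform in the amount of data. Nickl and Wang [22] prove polynomial-time computation guarantees for an inverse Schrödinger problem. For Eulerian Navier–Stokes data, consistency and Gaussian asymptotics of the posterior are proved in [21, 19].

Two negative results are closest to ours. Bandeira, Maillard, Nickl and Wang [3] construct regression maps for which local Markov chains, badly initialized, need exponential time under a Gaussian prior. Their result does not concern a PDE and leaves other algorithms open. Gupta et al [15] rule out all efficient posterior samplers for linear measurements, using a non-Gaussian prior which encodes a one-way function. We know of no earlier lower bound against all efficient algorithms, on data generated by the model, for a PDE inverse problem with a Gaussian prior.

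LWE is due to Regev [27]. We use the passage from many dimensions to one large modulus due to Brakerski et al [8]. That real numbers observed modulo one can make statistical problems hard is known from [9, 28].

### 1.2. Literature in fluid mechanics

The multiplication of local minima in long assimilation windows is described in [25], and Lagrangian posteriors are compared with filters in [2]. For a class of chaotic systems with small noise or frequent observations, optimization methods are justified in [24]. The barriers for tracers found in [11] limit the information in the data. Ours limits access to information which is present.

Fluid flows can simulate Turing machines [10, 23]. Those results concern designed trajectories rather than inference from typical noisy data. Our stirring is an idealization of mixing by three rods [7]. Its period map comes from the constructions of Katok [17] and Przytycki [26], in the blow-up form used by Berger and Turaev [5].

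### 1.3. Outline of the paper

Section 2 contains the computational model and two abstract criteria, one for (1.2) and one for (1.3). Section 3 verifies them for Lagrangian data. Appendix 1 (section 4) constructs the stirring, and appendix 2 (section 5) contains the estimates on solutions. Section 6 concludes.

## 2. Bayesian inversion at polynomial cost

Let $\mu_0=\mathcal N(u_b,\mathcal C)$ be a Gaussian measure on a Hilbert space $H$ with a fixed orthonormal basis $\{\phi_i\}$. Let $\mathcal B_R$ be the closed ball of radius $R$ about zero. For each $n$ we draw $u_0\sim\mu_0$, draw independent design points $\xi_1,\dots,\xi_J$ uniformly from a box $\Xi$, and observe

$$y_{j,k}=\mathcal G_{n,k}(u_0,\xi_j)+\sigma g_{j,k}\in\mathbb R^2,\qquad 1\le j\le J,\quad1\le k\le K.\tag{2.1}$$

The $g_{j,k}$ are independent standard Gaussians and $\sigma>0$ is fixed. The integers $J$ and $K$ depend on $n$. The data $y$ include the $\xi_j$. Constants $c,C$ may change from line to line and never depend on $n$.

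### 2.1. Algorithms and learning with errors

An *algorithm of size* $Z$ is a Boolean circuit with $Z$ gates. It receives random bits and, for each real coordinate of the data, the sign and the binary digits in places $2^Z,\dots,2^{-Z}$. A sequence of algorithms is *efficient* if its size is polynomial in $n$. This includes all randomized polynomial-time programs, and places no restriction on how the circuits are found. An *estimator* outputs finitely many coefficients in the basis $\{\phi_i\}$. A *test* outputs $0$ or $1$. Its *advantage* between two distributions is the absolute difference of its means under them.

Let $\chi_d$ be the law of the integer nearest to an $\mathcal N(0,d)$ variable, conditioned to lie in $[-d,d]$. Draw a secret $\kappa\in\mathbb Z^d$ with independent $\chi_d$ entries. An *LWE sample* modulo $q$ is a pair $(a,\langle a,\kappa\rangle+\varepsilon)\in\mathbb Z_q^d\times\mathbb Z_q$, where $a$ is uniform and $\varepsilon\sim\chi_d$ is independent of it.

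**Assumption 2.1.** *Fix any integer $c\ge4$ and let $q$ be the least prime with $q\ge d^c$. Every family of circuits of size polynomial in $d$ has advantage smaller than any power of $1/d$, as $d\to\infty$, between polynomially many LWE samples with a common secret and independent uniform elements of $\mathbb Z_q^{d+1}$.*

This is the standard decision form of LWE. By [27, 1], its failure would give polynomial-size quantum circuits which approximate the length of the shortest vector of an arbitrary lattice within a polynomial factor, in infinitely many dimensions.

We transfer the problem to the auxiliary torus $\mathbb K=\mathbb R^2/\mathbb Z^2$. Write $\mathbb K_q=(q^{-1}\mathbb Z/\mathbb Z)^2$ and $e=(1,\sqrt2-1)$.

**Lemma 2.2.** *Let $d\ge2$, $q\ge d^4$, $Q=q^d$ and $S=\sum_{i=1}^d\kappa_iq^{i-1}$, so that $|S|\le2dQ/q\le Q$. The following can be done in time polynomial in $\log Q$.*

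*(i) Two samples can be converted into a pair $(\mathsf a,\mathsf b)\in\mathbb K_Q\times\mathbb K_q$. Uniform samples give a uniform pair. For LWE samples, $\mathsf a$ is uniform and independent of $S$, and $\operatorname{dist}(\mathsf b,S\mathsf a)\le Cd^2/q$.*

*(ii) For $\mathsf a\in\mathbb K_Q$ one can compute a rational $\Gamma(\mathsf a)\in[0,3Q]$ with $\operatorname{dist}(\Gamma(\mathsf a)e,\mathsf a)\le2/Q$.*

**Proof.** (i) Send a sample $(a,b)$, with $0\le a_i<q$, to $(\alpha,b/q)$, where $\alpha=\sum a_iq^{-i}$. Modulo one, $q^{i-1}\alpha$ is within $1/q$ of $a_i/q$. Hence $S\alpha$ is within $(d^2+d)/q$ of $b/q$ in the LWE case. Use one sample for each coordinate.

(ii) Since $\sqrt2-1=[0;2,2,\dots]$, it has a convergent $p/\ell$ with $Q\le\ell\le3Q$ and error at most $\ell^{-2}$. Write $\mathsf a=(\alpha_1,\alpha_2)\in[0,1)^2$. Solve $ip\equiv\lfloor\ell\alpha_2-p\alpha_1\rfloor\pmod\ell$ with $0\le i<\ell$, and put $\Gamma=\alpha_1+i$. Then $\Gamma\equiv\alpha_1$ modulo one. Also $\Gamma p/\ell$ is within $1/\ell$ of $\Gamma(\sqrt2-1)$ and, modulo one, within $1/\ell$ of $\alpha_2$. $\square$

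### 2.2. Concentration of the posterior

Let $d_n(u,u')^2$ be the average over $\Xi$ of $|\mathcal G_{n,1}(u,\xi)-\mathcal G_{n,1}(u',\xi)|^2$. The following is a simple form of the usual entropy argument [14].

**Theorem 2.3.** *Suppose that $J\to\infty$ and that:*

*(i) $\mathcal G_{n,1}$ is bounded on $\mathcal B_R\times\Xi$, uniformly in $n$;*

*(ii) $\mathcal B_R$ has a subset with $e^{o(J)}$ elements which is $o(1)$-dense for $d_n$;*

*(iii) if, along a subsequence, $u_n\to u$ and $u_n'\to u'$ in $\mathcal B_R$ and $d_n(u_n,u_n')\to0$, then $u=u'$.*

*Then the left-hand side of (1.2) is at most $C\mu_0(H\setminus\mathcal B_R)^{1/2}$, where $C$ depends only on $\mu_0$.*

**Proof.** Let $\tilde u$ minimize $\sum_j|y_{j,1}-\mathcal G_{n,1}(\cdot,\xi_j)|^2$ over the set in (ii). Fix $u_0\in\mathcal B_R$ and $\delta\in(0,1)$. Take elements $a,b$ of the set with $d_n(a,u_0)\le\delta/2$ and $d_n(b,u_0)\ge\delta$. The variables

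$$|y_{j,1}-\mathcal G_{n,1}(b,\xi_j)|^2-|y_{j,1}-\mathcal G_{n,1}(a,\xi_j)|^2$$

are independent, uniformly sub-Gaussian by (i), and have mean at least $3\delta^2/4$. So $b$ is selected with probability at most $e^{-c\delta^4J}$. By a union bound, $d_n(\tilde u,u_0)\to0$ in probability on $\{u_0\in\mathcal B_R\}$.

Draw $u_0'$ from $\mu^y$, independently of $u_0$ given $y$. Since $(u_0',y)$ has the law of $(u_0,y)$, we get $d_n(u_0,u_0')\to0$ in probability on $\{u_0,u_0'\in\mathcal B_R\}$. Let $\mathcal K\subset\mathcal B_R$ be compact. By (iii), $\|u_0-u_0'\|\to0$ in probability on $\{u_0,u_0'\in\mathcal K\}$, hence also in mean square. The complementary event contributes at most $4\big(2\mu_0(H\setminus\mathcal K)\,\mathbb E\|u_0\|^4\big)^{1/2}$ to $\mathbb E\|u_0-u_0'\|^2$. Inner regularity of $\mu_0$ completes the proof. $\square$

### 2.3. Small shifts of the prior

A Gaussian prior is almost invariant under small Cameron–Martin shifts. It is therefore enough to show that such a shift can disguise the data. Let $y^*$ be random data independent of $u_0$. For a test $T_n$, put

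$$\varphi_n(u)=\mathbb E[T_n(y)\mid u_0=u]-\mathbb ET_n(y^*).$$

**Theorem 2.4.** *Let $r_n$ be real random variables with $\|r_n\|_\infty\to0$. Suppose that $\mathcal B_R$ is covered, up to a null set, by countably many Borel sets, each equipped with a Cameron–Martin vector $h$ such that*

$$\mathbb E\,\varphi_n(u+r_nh)\to0\tag{2.2}$$

*for every $u$ in the set and every efficient test. Then*

$$\int_{\mathcal B_R}\psi\,\varphi_n\,d\mu_0\to0\tag{2.3}$$

*for every bounded Borel $\psi$ and every efficient test. Moreover, every efficient estimator satisfies*

$$\liminf_n\mathbb E\|\hat u_n-u_0\|^2\ge\min_{a\in H}\int_{\mathcal B_R}\|u-a\|^2\,d\mu_0.$$

**Proof.** We may assume that $\psi$ vanishes outside one of the sets. The translate of $\psi\mu_0$ by $rh$ converges to $\psi\mu_0$ in total variation as $r\to0$. For bounded continuous densities this follows from the Cameron–Martin formula [6], and it extends to $\psi$ by approximation in $L^1(\mu_0)$. Hence

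$$\int\psi\varphi_n\,d\mu_0=\int\psi(u)\,\mathbb E\varphi_n(u+r_nh)\,\mu_0(du)+o(1),$$

and (2.3) follows by dominated convergence. Comparison with a random threshold extends (2.3) to efficient algorithms with bounded real output.

Let $\hat c_i$ be the $i$th coefficient of $\hat u_n$, truncated to $[-R,R]$. On $\{u_0\in\mathcal B_R\}$,

$$\|\hat u_n-u_0\|^2\ge\sum_{i\le m}\big(\hat c_i(y)-(u_0,\phi_i)\big)^2.$$

Expand the squares and apply (2.3) to the outputs $\hat c_i$ and $\hat c_i^2$. The expectation over this event changes by $o(1)$ when $y$ is replaced by $y^*$. Since $y^*$ is independent of $u_0$, the result is at least $\sum_{i\le m}\int_{\mathcal B_R}(u-a,\phi_i)^2d\mu_0$, where $a$ is the conditional mean on $\mathcal B_R$. Let $m\to\infty$. $\square$

## 3. Lagrangian data assimilation

As in [12], let $H$ be the space of square integrable, divergence-free, mean-zero fields on the unit torus $\mathbb T^2$, with its real Fourier basis. Let $A$ be the Stokes operator and $H^\gamma=D(A^{\gamma/2})$, with norm $\|\cdot\|_\gamma$. For any fixed $\nu>0$ we consider

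$$\frac{du}{dt}+\nu Au+B(u,u)=f.\tag{3.1}$$

We write $X_{s,t}(x)\in\mathbb R^2$ for the position at time $t$ of the tracer released from $x$ at time $s$. Throughout, $\mathcal C$ is injective and $\mu_0(H^\gamma)=1$ for some $\gamma>0$. This includes the priors $\mathcal N(u_b,\beta A^{-\alpha})$, $\alpha>1$, of [12].

We first describe the force. The matrix

$$M=\begin{pmatrix}5&2\\2&1\end{pmatrix}$$

has eigenvector $e$ with eigenvalue $\lambda=3+2\sqrt2$, and an orthogonal eigenvector with eigenvalue $\lambda^{-1}$. Its action on $\mathbb K$ fixes the four points of $P=\mathbb K_2$. We call a function *Gevrey* if, locally, its derivatives of order $k$ are bounded by $C^{k+1}(k!)^2$. The next lemma is proved in appendix 1.

**Lemma 3.1.** *There is a divergence-free, mean-zero Gevrey field $V(x,t)$ on $\mathbb T^2\times\mathbb R$, of period one in $t$ and vanishing for $0\le t\le1/2$, whose period map $F$ has the following properties. For a bounded map $\Pi:\mathbb K\to\mathbb R^2$, all $p\in\mathbb K\setminus P$ and all $p'\in\mathbb K$:*

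*(i) $F(\Pi(p))=\Pi(Mp)$;*

*(ii) $|\Pi(p)-\Pi(p')|\le C\operatorname{dist}(p,p')/\operatorname{dist}(p,P)$;*

*(iii) $\cos2\pi p_1=G(\Pi(p))$ for a bounded uniformly continuous function $G$;*

*(iv) near $x=0$, $\Pi$ has a smooth right inverse $\iota$ with values in $\mathbb R^2\setminus\frac12\mathbb Z^2$. Its coefficient along $e$, in the eigenbasis of $M$, is $\theta_0(x)=c_0+c_1x_1+c_2x_2^4$, where $c_1,c_2>0$.*

For a large period $\tau\ge6$ we set

$$U(x,t)=\tau^{-1}V(x,t/\tau),\qquad f=\partial_tU+\nu AU+B(U,U).$$

Then $U$ solves (3.1), and $f=O(1/\tau)$ in every $C^k$ norm. Both $U$ and $f$ vanish for $0\le t\le3$.

We impose the initial condition $u_0$ at time $-N\tau$, so that $N$ is the number of spin-up periods, and write $v=u(0)=\mathcal S(u_0)$. Fix $\rho\in(0,1/4)$ such that $\iota$ is defined on $[-2\rho,2\rho]^2$ and $c_2\rho^4\le c_1\rho/2$. The experiment is (2.1) with

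$$\Xi=[1,2]\times[-\rho,\rho]^2,\qquad\xi=(s,x),\qquad\mathcal G_{n,k}(u_0,\xi)=X_{s,kn\tau}(x).\tag{3.2}$$

We use two standard facts.

**(F1)** After the initial time, the solution map is injective and smooth from $H$ to every $H^\gamma$, and $u(x,t)$ is jointly smooth in $(u_0,x,t)$. If $u_0\in H^\gamma$ for some $\gamma>0$, then $D\mathcal S(u_0)$ has dense range in $H$. See [20, 4, 29]. Density follows from backward uniqueness for the adjoint equation, which applies because $u\in L^2_tL^\infty_x$ by [12, lemma 5.2].

**(F2)** On the unforced interval $0<t<3$, the solution is real analytic in $(x,t)$. The radius of analyticity and the bounds are uniform for $1/2\le t\le5/2$ and $v$ in a bounded subset of $H$ [13].

In particular $\mathcal G_{n,k}$ is continuous on $H$, so the posterior (1.1) exists by [12, corollary 2.2]. The next lemma, proved in appendix 2, describes the observation operator. We write $D_s=\partial_s+u\cdot\nabla$.

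**Lemma 3.2.** *There is $\tau_0(\nu)$ such that the following hold for $\tau\ge\tau_0$.*

*(i) Every solution satisfies $\|u(t)-U(t)\|\le e^{-\nu(t-t')}\|u(t')-U(t')\|$ for $t\ge t'$.*

*(ii) There are a ball $\mathcal V\subset H$ about zero, a neighbourhood $\Xi'$ of $\Xi$, and a $C^5$ function $\theta(v,\xi)$ on $\mathcal V\times\Xi'$ with bounded derivatives, such that*

$$\theta(0,\xi)=\theta_0(x),\qquad D_s\theta=0,\qquad\partial_{x_1}\theta\ge c_1/2.$$

*(iii) For $v\in\mathcal V$, $\xi\in\Xi'$ and $m\ge1$ there is $p_m\in\mathbb K\setminus P$ with*

$$|X_{s,m\tau}(x)-\Pi(p_m)|\le Ce^{-m},\qquad\operatorname{dist}\big(p_m,\lambda^m\theta(v,\xi)e\big)\le C\lambda^{-m}.$$

*(iv) For $v,v'\in\mathcal V$ and $\xi\in\Xi$, we have $|X_{s,m\tau}(x)-X'_{s,m\tau}(x)|\le e^{Cm}\|u(1)-u'(1)\|_7$.*

We fix $\tau\ge\tau_0$. We shall shrink $\mathcal V$ twice, in a way that depends only on $\nu$ and $\tau$. By (i), for each $R$ there is $N(R)$ such that $\mathcal S(\mathcal B_{R+1})\subset\mathcal V$ whenever $N\ge N(R)$.

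### 3.1. The forward problem

**Theorem 3.3.** *For $v\in\mathcal V$ and $\xi\in\Xi$, the position $X_{s,m\tau}(x)$ can be computed with error $2^{-b}$ by a circuit of size polynomial in $m$ and $b$. The inputs are digits of $\xi$ and of the Fourier coefficients of $u(1)$.*

The proof is in appendix 2. It shows that the misfit of a proposed state $u(1)$ is cheap to evaluate, so the lower bound below does not merely reflect the expense of solving the PDE.

### 3.2. The posterior measure

**Lemma 3.4.** *If $\mathcal V$ is small enough and $N\ge N(R)$, condition (iii) of theorem 2.3 holds.*

**Proof.** Denote the functions $\theta$ belonging to the two sequences by $\theta_n,\theta_n'$. They converge in $C^2(\Xi)$ to the functions $\theta,\theta'$ belonging to the limits. We write $u,u'$ for the limiting velocity fields. By lemmas 3.1(iii) and 3.2(iii),

$$\cos(2\pi\lambda^n\theta_n)-\cos(2\pi\lambda^n\theta_n')\to0\quad\text{in }L^2(\Xi).\tag{3.3}$$

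Suppose that $\nabla_\xi(\theta-\theta')\ne0$ on the support of a nonzero cutoff $\chi\ge0$ inside $\Xi$. The gradients of $\theta$, $\theta'$ and $\theta+\theta'$ do not vanish either. Use

$$(\cos a-\cos b)^2=1+\tfrac12\cos2a+\tfrac12\cos2b-\cos(a+b)-\cos(a-b).$$

One integration by parts in each oscillatory term shows that the integral of $\chi$ times the square of the difference in (3.3) tends to $\int\chi>0$. This is a contradiction, so $\theta-\theta'$ is constant. Subtracting the two transport equations gives $(u-u')\cdot\nabla\theta=0$ on $\Xi$.

Write $u-u'=\nabla^\perp\psi$. For small $\mathcal V$ and $(s,\vartheta)$ near $(3/2,c_0)$, the level curve $\{\theta(s,\cdot)=\vartheta\}$ is a graph over $|x_2|\le\rho$ inside the square. The function $\psi$ is constant on it. On the union of these curves we therefore have $\psi=\Psi(s,\theta)$ with $\Psi\in C^5$. Put $\Psi_i=\partial_\vartheta^i\Psi$, $G_1=|\nabla\theta|^2$ and $G_2=\Delta\theta$, so that $\Delta\psi=G_1\Psi_2+G_2\Psi_1$.

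Let $\omega'$ be the vorticity of $u'$. The difference of the vorticity equations is

$$D_s\Delta\psi+\nabla^\perp\psi\cdot\nabla\omega'=\nu\Delta^2\psi.$$

Since $D_s\theta=0$, it becomes

$$G_1\partial_s\Psi_2+G_2\partial_s\Psi_1=\nu\,(G_3\Psi_4+G_4\Psi_3+G_5\Psi_2+G_6\Psi_1),\tag{3.4}$$

where

$$\begin{aligned}G_3&=G_1^2,\\ G_4&=2G_1G_2+2\nabla G_1\cdot\nabla\theta,\\ G_5&=\Delta G_1+G_2^2+2\nabla G_2\cdot\nabla\theta-\nu^{-1}D_sG_1,\\ G_6&=\Delta G_2-\nu^{-1}(D_sG_2+\nabla^\perp\theta\cdot\nabla\omega').\end{aligned}$$

When $v=v'=0$, the functions $G_1,\dots,G_6$ are polynomials in $x_2$ with positive leading coefficients. Their degrees are $6,2,12,8,4,0$, so they are linearly independent on $[-\rho,\rho]$. Independence survives small uniform perturbations. For small $\mathcal V$ it therefore holds along each of the level curves.

The derivatives of $\Psi$ in (3.4) are constant along such a curve, so they all vanish. In particular $\Psi_1=0$, and $u=u'$ on an open set. By (F2), $u(3/2)=u'(3/2)$. By (F1), the initial conditions agree. $\square$

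**Theorem 3.5.** *For every $\epsilon>0$ there is $N_0$ such that, for $N\ge N_0$, the experiment (3.2) satisfies (1.2) for all $\sigma>0$ and $K\ge1$, provided that $J/n^3\to\infty$.*

**Proof.** Take $R$ large and $N\ge N(R)$, and apply theorem 2.3. Condition (i) follows from lemma 3.2(iii), and condition (iii) is lemma 3.4.

By (F2), the Fourier coefficients of $u(1)$ decay exponentially, uniformly over $\mathcal B_R$. To specify $u(1)$ within $e^{-Cn}$ in $H^7$, it suffices to give $O(n^2)$ coefficients to $O(n)$ digits each. By lemma 3.2(iv), $\mathcal B_R$ has an $e^{-n}$-dense subset for $d_n$ with $e^{O(n^3)}$ elements. This gives condition (ii). $\square$

### 3.3. Efficient algorithms

Define the null data $y^*$ by drawing the $\xi_j$ as before and setting

$$y^*_{j,k}=\Pi(p_{j,k})+\sigma g_{j,k},$$

with all $p_{j,k}$ independent and uniform on $\mathbb K$. We verify (2.2) for this choice. The first lemma deals with the singularities of $\Pi$.

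**Lemma 3.6.** *Let $v\in\mathcal V$, $m\ge1$ and $\delta\ge e^{-m}$, and let $\xi$ be uniform on $\Xi$. If a random point $p\in\mathbb K$ lies within $\delta$ of $\lambda^m\theta(v,\xi)e$, then*

$$\mathbb E|\Pi(p)-X_{s,m\tau}(x)|\le C\sqrt\delta.$$

**Proof.** We may assume that $\delta$ is small. Since $c\le\partial_{x_1}\theta\le C$, the number $\lambda^m\theta$ lies within $\sqrt\delta$ of $\frac12\mathbb Z$ with probability at most $C\sqrt\delta$. Off this event, $\operatorname{dist}(p_m,P)\ge\sqrt\delta/2$ and $\operatorname{dist}(p,p_m)\le C\delta$. Apply lemmas 3.1(ii) and 3.2(iii). $\square$

For $u_*,h\in H$ put

$$\Theta(a,\xi)=\theta(\mathcal S(u_*+ah),\xi),\qquad\Theta_a(\xi)=\partial_a\Theta(0,\xi).$$

Call the pair $(u_*,h)$ *transversal* if $D_s\Theta_a$ has no zero on $\Xi$, where $D_s$ uses the velocity generated by $u_*$. This is an open condition.

**Lemma 3.7.** *Let $\mathcal V$ be small enough and $N\ge N(R)$. There is a countable set of Cameron–Martin vectors such that $\mu_0$-almost every $u_*\in\mathcal B_R$ is transversal to one of them.*

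**Proof.** Differentiating $D_s\theta=0$ gives $D_s\Theta_a=-\dot u\cdot\nabla\theta$, where $\dot u$ solves the linearized equation with $\dot u(0)=D\mathcal S(u_*)h$. For $v=0$ and $\dot u(0)=h_0:=(\cos2\pi x_2,0)$, this expression equals

$$-c_1e^{-4\pi^2\nu s}\cos2\pi x_2,$$

which is negative on $\Xi$. By continuity it stays negative for $v$ in a small ball $\mathcal V$ and $\dot u(0)$ near $h_0$. Since $\mathcal C$ is injective, some countable set of Cameron–Martin vectors is dense in $H$. By (F1), its image under $D\mathcal S(u_*)$ is dense for almost every $u_*$. $\square$

We now give the reduction. It moves each release point a tiny distance along its own trajectory. This leaves the tracer's later positions in the reference flow unchanged, but adjusts their sensitivity to the direction $h$.

Let $d,q,Q$ be as in lemma 2.2, with

$$Q\le\lambda^{n/20}.\tag{3.5}$$

Take independent copies $S_1,\dots,S_K$ of $S$, and put

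$$\Lambda=\lambda^{2n/5},\qquad\eta_k=\Lambda\lambda^{-kn},\qquad r^{(k)}=\sum_{l\le k}\eta_lS_l.$$

Then $|r^{(k)}|\le2\lambda^{-n/2}$.

**Lemma 3.8.** *Let $u_*\in\mathcal B_R$, $N\ge N(R)$, and let $(u_*,h)$ be transversal. For large $n$, suppose that a test of size $Z$ has advantage $\delta$ between $y^*$ and the data generated from $u_*+r^{(K)}h$. Then a circuit of size polynomial in $Z,n,q,J,K$ distinguishes $2J$ LWE samples from uniform samples with advantage at least*

$$\delta/K-CJKd/\sqrt q.$$

*Here $C$ may depend on $u_*,h,N,\sigma$, but not on $Z,n,d,q,J,K$.*

**Proof.** Let $\mathsf H_k$ be the law of data whose first $k$ observation times are generated from $u_*+r^{(k)}h$, and whose remaining observations are null. Then $\mathsf H_0$ and $\mathsf H_K$ are the two laws in the statement. So, for some $k$, the test has advantage at least $\delta/K$ between $\mathsf H_{k-1}$ and $\mathsf H_k$. We convert uniform samples approximately into $\mathsf H_{k-1}$, and LWE samples approximately into $\mathsf H_k$.

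*The construction.* Independently of the input, draw $r^{(k-1)}$, uniform points $\xi_j^0\in\Xi$, all the Gaussian noises, and the null observations for times after $k$. Put $\bar u=u_*+r^{(k-1)}h$, and now define $\Theta$ with $\bar u$ in place of $u_*$. For large $n$, $|D_s\Theta_a|\ge c$ on $\Xi$, and the derivatives of $\Theta$ up to order three are bounded near $a=0$. These bounds are uniform in $k$ and $r^{(k-1)}$. Let $\Phi_t$ be the flow in $(s,x)$ of the vector field $D_s$ belonging to $\bar u$.

Choose grid points

$$\mathsf c_j\in\mathbb K_Q\ \text{ nearest to }\ \Lambda\Theta_a(\xi_j^0)e,\qquad\mathsf d_j\in\mathbb K_q\ \text{ nearest to }\ \lambda^{kn}\Theta(0,\xi_j^0)e.$$

Convert the input into pairs $(\mathsf a_j,\mathsf b_j)$ by lemma 2.2(i), and set

$$\Gamma_j=\Gamma(\mathsf a_j-\mathsf c_j),\qquad t_j=\frac{\Gamma_j}{\Lambda\,D_s\Theta_a(\xi_j^0)},\qquad\xi_j=\Phi_{t_j}(\xi_j^0).$$

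Output the release points $\xi_j$ and the observations

$$y_{j,l}=\mathcal G_{n,l}(\bar u,\xi_j^0)+\sigma g_{j,l}\quad(l<k),\qquad y_{j,k}=\Pi(\mathsf b_j+\mathsf d_j)+\sigma g_{j,k},$$

followed by the null observations. The points $\xi_j$ and $\xi_j^0$ label the same particle of the flow generated by $\bar u$. Hence

$$\mathcal G_{n,l}(\bar u,\xi_j)=\mathcal G_{n,l}(\bar u,\xi_j^0),\qquad\Theta(0,\xi_j)=\Theta(0,\xi_j^0).\tag{3.6}$$

*The release points.* For both kinds of input, the points $\mathsf a_j-\mathsf c_j$ are independent and uniform on $\mathbb K_Q$. They are also independent of the $\xi_j^0$, of $r^{(k-1)}$ and of the secret. For fixed $\Gamma_j$, the map $\xi_j^0\mapsto\xi_j$ is within $CQ/\Lambda$ of the identity in $C^1(\Xi)$. It is therefore injective, with Jacobian $1+O(Q/\Lambda)$.

Thus, given $r^{(k-1)}$ and the secret, the $\xi_j$ are independent and have bounded densities. Each is within $CQ/\Lambda\le C/Q$ of uniform in total variation. Below we also use the fact that changing the means of the noisy observations changes their law by at most $\sigma^{-1}$ times the expected sum of the changes.

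*Uniform input.* The points $\mathsf b_j+\mathsf d_j$ are uniform on $\mathbb K_q$ and independent of everything else in the output. Couple each to a uniform $p\in\mathbb K$ at distance at most $1/q$. Since $1/\operatorname{dist}(p,P)$ is integrable, lemma 3.1(ii) gives

$$\mathbb E|\Pi(\mathsf b_j+\mathsf d_j)-\Pi(p)|\le C/q.$$

By (3.6), the output is within $CJ/q$ of $\mathsf H_{k-1}$ in total variation.

*LWE input.* Identify the secret integer $S$ with $S_k$. We compare the output with data generated from $\bar u+\eta_kSh$. Taylor's formula and (3.6) give

$$\begin{aligned}\lambda^{kn}\Theta(\eta_kS,\xi_j)&=\lambda^{kn}\Theta(0,\xi_j^0)+S\Lambda\Theta_a(\xi_j)+O(Q^2\lambda^{-n/5}),\\ \Lambda\Theta_a(\xi_j)&=\Lambda\Theta_a(\xi_j^0)+\Gamma_j+O(Q^2/\Lambda).\end{aligned}$$

By (3.5), both remainders are $O(Q^{-2})$. Lemma 2.2(ii) then gives $\Lambda\Theta_a(\xi_j)e=\mathsf a_j+O(1/Q)$ in $\mathbb K$. We may multiply this relation by the *integer* $S$. Since $|S|\le2dQ/q$, lemma 2.2(i) yields

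$$\lambda^{kn}\Theta(\eta_kS,\xi_j)\,e=\mathsf d_j+\mathsf b_j+O(d^2/q)\quad\text{in }\mathbb K.$$

By lemma 3.6, the mean of $y_{j,k}$ differs from the required mean by at most $Cd/\sqrt q$ in expectation. The non-uniformity of $\xi_j$ adds only $C/Q$.

For $l<k$ we have

$$\lambda^{ln}|\Theta(\eta_kS,\xi_j)-\Theta(0,\xi_j)|\le CQ\lambda^{-3n/5}\le C/Q.$$

Apply lemma 3.6 to each of the two flows, with $p=\lambda^{ln}\Theta(0,\xi_j)e$. The expected error in the mean of $y_{j,l}$ is at most $CQ^{-1/2}$. Hence the output is within $CJKd/\sqrt q$ of $\mathsf H_k$.

*The circuit.* Everything drawn independently of the input can be treated as a constant of the circuit. It stores the $\mathsf c_j$, the digits of $y_{j,l}$ for $l\ne k$, and, for each $j$, a table of the digits of the $q^2$ possible values of $y_{j,k}$. It computes $\Gamma_j$ exactly.

By (F2), $t\mapsto\Phi_t(\xi_j^0)$ is analytic with uniform radius and bounds, while $t_j$ is exponentially small. Store $O(Z+n)$ Taylor coefficients and the ratio $t_j/\Gamma_j$, each to $O(Z+n)$ digits. The circuit can then compute $\xi_j$ with error $2^{-Z-n}$. As $\xi_j$ has a bounded density, the digits read by the test are correct except with probability $C2^{-n}\le C/Q$.

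Composing with the test gives a random circuit of the stated size and advantage. Some fixed choice of its constants does at least as well. $\square$

**Theorem 3.9.** *Let assumption 2.1 hold. For every $\epsilon>0$ there is $N_0$ with the following property. Let $N\ge N_0$ and $\sigma>0$, and let $J,K$ be bounded by a polynomial in $n$. Then every efficient estimator for the experiment (3.2) satisfies (1.3). Moreover, every efficient test has advantage at most $\epsilon+o(1)$ between $y$ and $y^*$.*

**Proof.** Choose $R$ so large that

$$\mu_0(H\setminus\mathcal B_R)\le\epsilon,\qquad\min_a\int_{\mathcal B_R}\|u-a\|^2d\mu_0\ge\operatorname{tr}\mathcal C-\epsilon,$$

and let $N\ge N(R)$. Put $d=\lfloor\sqrt n\rfloor$. Let $q$ be the least prime with $q\ge d^c$, where $c\ge4$ is so large that $JK^2d/\sqrt q\to0$. Then $\log Q=o(n)$, so (3.5) holds for large $n$.

For a transversal pair and an efficient test, lemma 3.8 and assumption 2.1 give (2.2) with $r_n=r^{(K)}$. Here, for each $d$, we use the corresponding $n$ with the largest advantage. Lemma 3.7 provides the required cover of $\mathcal B_R$. Both assertions now follow from theorem 2.4, the second by taking $\psi=1$. $\square$

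**Corollary 3.10.** *Let the hypotheses of theorems 3.5 and 3.9 hold, with $\epsilon<\operatorname{tr}\mathcal C$. Let $\hat\mu^y$ be the law of the output of any efficient sampler, and $W_2$ the Wasserstein distance on $H$. Then*

$$\liminf_n\big(\mathbb E\,W_2(\hat\mu^y,\mu^y)^2\big)^{1/2}\ge\sqrt{\operatorname{tr}\mathcal C-\epsilon}-\sqrt\epsilon.$$

*The same bound holds for the root mean square error of any efficient approximation of the posterior mean.*

**Proof.** A sampler is a randomized estimator. Apply the triangle inequality to $\hat\mu^y$, $\mu^y$ and $\delta_{u_0}$, and use (1.2) and (1.3). For the mean, use Jensen's inequality in (1.2) and the triangle inequality in $H$. $\square$

**Remark 3.11.** A stronger assumption permits much shorter observation gaps. Suppose that, for some $\gamma>0$, LWE with primes $q$ of order $2^{d^\gamma}$ is hard for circuits of size polynomial in $q$. Take $K=1$, $\log q\sim4\log J$ and $n=\lceil(\log J)^C\rceil$, with $C$ large enough for (3.5). The same proofs give (1.2) and (1.3) as $J\to\infty$, for all algorithms of size polynomial in $J$.

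## 4. Appendix 1: Construction of the stirring

We prove lemma 3.1. The Gevrey class contains cutoff functions. It is closed under products, integration, composition, inversion and the solution of ordinary differential equations [18].

### 4.1. The period map

This step follows [5, section 3]. The quotient $(\mathbb K\setminus P)/\{\pm1\}$ is a sphere with four punctures, and $M$ induces an area-preserving diffeomorphism of it. Near a puncture, take orthonormal coordinates $\sqrt{2\varrho}\,(\cos\phi,\sin\phi)$ along the eigenvectors of $M$, with $\phi\in\mathbb R/\pi\mathbb Z$. The area form is $d\varrho\wedge d\phi$, and $M$ is the time-one map of the Hamiltonian

$$(\log\lambda)\,\varrho\sin2\phi.$$

Attach a collar $-2\le\varrho\le0$ at each puncture, with the same area form. On the collar use the same Hamiltonian, multiplied by a Gevrey cutoff which equals one for $\varrho\ge-1/4$ and zero for $\varrho\le-1/2$. The circles $\varrho=0$ are invariant. We obtain a Gevrey area-preserving diffeomorphism of a compact planar surface $\Sigma$, equal to the identity where $\varrho\le-1/2$.

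Embed $\Sigma$ in $\mathbb R^2$, preserving orientation. By approximation in $C^1$, we may take the embedding to be Gevrey. Fix $p_*\notin P$ and a positively oriented orthonormal eigenbasis $(\hat e,\hat e^\perp)$, with $\hat e=e/|e|$. Consider the area-preserving chart $x$ defined by

$$p=p_*+(x_1+x_2^4)\hat e+x_2\hat e^\perp.$$

After an affine change of the plane, the embedding agrees with this chart to first order at $p_*$. Patching on a small disc, which is a $C^1$-small change, makes them agree near $p_*$.

Let $\varpi$ be a positive Gevrey function which equals one outside a compact set, and equals the density of the transported area form except in the collars $\varrho<-1$. Compose the embedding with

$$(x_1,x_2)\mapsto\Big(\int_0^{x_1}\varpi(a,x_2)\,da,\ x_2\Big).$$

This is a diffeomorphism with Jacobian $\varpi$, equal to the identity near zero. The resulting embedding preserves area outside those collars. Extending our map by the identity gives a compactly supported, area-preserving Gevrey diffeomorphism $F^*$ of $\mathbb R^2$.

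Let $\Pi$ be the quotient map followed by the embedding, and set $\Pi=0$ on $P$. Properties (i) and (iv) hold with $F^*$ in place of $F$. As $\Pi$ is smooth in $(\varrho,\phi)$ up to $\varrho=0$, we have $|D\Pi|\le C/\operatorname{dist}(\cdot,P)$. Together with boundedness, this gives (ii). The even function $\cos2\pi p_1$ descends to the quotient and extends continuously to the circles $\varrho=0$. Extending it to a compactly supported continuous function on the plane gives (iii).

### 4.2. The velocity field

Choose $a$ outside the support of $F^*$ and set

$$F_t(x)=a+t^{-1}\big(F^*(a+t(x-a))-a\big),\qquad0<t\le1.$$

These are area-preserving diffeomorphisms with $F_1=F^*$. On each bounded set they equal the identity for small $t$. Their velocity field is therefore divergence free and has a Gevrey stream function on $\mathbb R^2\times[0,1]$.

Cut off the stream function outside a disc containing all the sets $F_t(\Pi(\mathbb K))$. Reparametrize time by a Gevrey function which is constant on $[0,1/2]$ and near $1$. Dilate about the origin so that the support lies inside $(-1/2,1/2)^2$, and extend periodically in $x$ and $t$. This defines $V$. After the same dilation of $\Pi$, properties (i)–(iv) hold, with new positive constants $c_1,c_2$. $\square$

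## 5. Appendix 2: Estimates on solutions and trajectories

### 5.1. Stability of the stirred flow

Put $w=u-U$. The energy identity gives

$$\tfrac12\tfrac d{dt}\|w\|^2+\nu\|w\|_1^2\le\|\nabla U\|_{L^\infty}\|w\|^2.$$

Since $A\ge4\pi^2$ and $U=O(1/\tau)$, lemma 3.2(i) follows for large $\tau$.

For $t\ge1$ we have

$$w(t)=e^{-\nu(t-1)A}u(1)-\int_1^te^{-\nu(t-r)A}\big(B(U,w)+B(w,U)+B(w,w)\big)\,dr.\tag{5.1}$$

Let $\mathcal X$ be the space of continuous paths in $H^7$ with norm $\sup_{t\ge1}e^{\nu t}\|w(t)\|_7$. We use

$$\|A^{-1/2}B(a,b)\|_7\le C\|a\|_7\|b\|_7,\qquad\|A^{1/2}e^{-\nu tA}\|\le Ct^{-1/2}e^{-2\nu t}.$$

For large $\tau$ and small $\|u(1)\|_7$, these make (5.1) a contraction with constant $1/2$ on a ball of $\mathcal X$. Thus $w\in\mathcal X$ depends smoothly and Lipschitz continuously on $u(1)$. By (F1), it depends smoothly on $v$ in a small ball $\mathcal V$. Gronwall's inequality for trajectories gives lemma 3.2(iv).

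Choose $\varkappa>0$ so that $V(t)$ is bounded in the norm $\|a\|_*=\|e^{\varkappa A^{1/4}}a\|_7$. The bilinear estimate also holds in this norm, because $|k|^{1/2}$ is subadditive. By (F2) and interpolation, $\|u(1)\|_*$ is small when $v$ is small. Increasing $\tau_0$ and shrinking $\mathcal V$, the same contraction argument gives

$$\|w(t)\|_*\le Ce^{-\nu t},\qquad t\ge1.\tag{5.2}$$

### 5.2. The limiting displacement

We prove lemma 3.2(ii) and (iii). Let $Y_t$ be the flow of $U$ from time zero. Then $Y_{m\tau}=F^m$, and $Y_t$ is the identity for $0\le t\le3$. The derivatives of $Y_t^{\pm1}$ of orders one to six are bounded by $Ce^{Lt/\tau}$, where $C$ and $L$ depend only on $V$.

The curve $z(t)=Y_t^{-1}X_{2,t}(x)$ solves

$$\dot z=W(z,t):=DY_t(z)^{-1}w(Y_t(z),t),\qquad z(2)=x.$$

As $H^7\subset C^5$, for large $\tau$ we have

$$\|W(\cdot,t)\|_{C^5}\le Ce^{-\nu t/2}\|w\|_{\mathcal X},$$

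and $W$ is linear in $w$. The change of time $t'=1-e^{-\nu t/4}$ gives an equation on a compact interval, with right-hand side continuous in $t'$ and $C^5$ in $(v,z)$. Hence $z(\infty)$ exists and is a $C^5$ function of $(v,x)$. Composing with $X_{s,2}$, we see that

$$\Omega(v,s,x)=\lim_{t\to\infty}Y_t^{-1}X_{s,t}(x)$$

is $C^5$ for $0<s<3$. It is constant along trajectories, and $\Omega(0,s,x)=x$. The convergence has rate $e^{-\nu t/2}$, so for large $\tau$

$$|X_{s,m\tau}(x)-F^m(\Omega)|\le Ce^{Lm-\nu m\tau/2}\le Ce^{-m}.$$

For small $\mathcal V$ and $\Xi'$, the point $\Omega$ lies in the domain of $\iota$. Define $\theta$ to be the coefficient of $\iota(\Omega)$ along $e$, and put $p_m=M^m\iota(\Omega)$ modulo $\mathbb Z^2$. Then $F^m(\Omega)=\Pi(p_m)$, and the other eigencomponent of $M^m\iota(\Omega)$ is $O(\lambda^{-m})$. This proves (iii). The bounds in (ii) follow, after shrinking $\mathcal V$ and $\Xi'$, from continuity at $v=0$ and compactness of $\Xi$. $\square$

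### 5.3. Cost of the forward problem: proof of theorem 3.3

Let $U_\ell$ be the Fourier truncation of $U$, in space and time, to frequencies at most $\ell$. Since $U$ is Gevrey, the error is $O(e^{-c\sqrt\ell})$ in $L^\infty_tH^7$. Let $w_\ell$ solve (5.1) with $U_\ell$ in place of $U$, and with the right-hand side projected onto spatial frequencies at most $\ell$. The contraction estimate and (5.2) give

$$\|w-w_\ell\|_{\mathcal X}\le Ce^{-c\sqrt\ell}.$$

The tracer $z$ advected by $U_\ell+w_\ell$ therefore has error at most $e^{Cm-c\sqrt\ell}$ at time $m\tau$. Take $\ell=C(m+b)^2$.

To the coefficients of $w_\ell$ and the position $z$, adjoin the variables $e^{2\pi ik\cdot z}$ and $e^{2\pi ijt/\tau}$ for $|k|,|j|\le\ell$. The result is an autonomous polynomial system of degree three in $O(\ell^2)$ variables. Its coefficients and its solution on $[s,m\tau]$ are bounded by a polynomial in $\ell$. On $[1,s]$ we solve the same system without the tracer.

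Solutions starting within unit distance of this one are analytic on complex time discs of radius $1/\mathrm{poly}(\ell)$. Taylor's method of order $p$, with half that radius as step, has local error $\mathrm{poly}(\ell)2^{-p}$. Its coefficients are found recursively in polynomially many operations. Errors are amplified by at most $e^{\mathrm{poly}(\ell)}$ over the whole interval. Polynomial order and polynomial working precision therefore suffice. The required digits of $\nu$, $\tau$ and the Fourier coefficients of $U$ are stored in the circuit. $\square$

## 6. Conclusions

We have given one Lagrangian experiment, with a fixed weak force, a fixed Gaussian prior and a globally stable Eulerian flow, which has two properties.

(A) The posterior measure locates the initial condition to any prescribed accuracy, provided that the spin-up, the observation gap and the number of tracers are large enough.

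(B) Under the LWE assumption, no algorithm of polynomial cost improves appreciably on the prior mean, although the forward problem from the start of the release has polynomial cost.

Under that assumption, a general efficient method for the ideal solution of [12] cannot exist. Guarantees of efficiency must use more than smoothness and stability of the flow and concentration of the posterior.

Three questions remain. The first is whether the gap persists for generic chaotic stirring, since our reduction uses the exact linear model $M$. The second is whether it occurs with Eulerian observations. The third is whether model error, introduced in [12] to regularize sensitive problems, makes the posterior efficiently computable, and how much information is lost in return.
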